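# Estimating a Common Mean Function from Multi-population Functional Data: When Pooling Beats the Root-$n$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main reason to test whether several functional populations share a mean is to pool them afterwards. We determine how much pooling can gain when the covariance operators are unknown and unequal. For fully observed curves, comparable sample sizes and a fourth-moment condition, we construct an estimator and a confidence ball whose accuracy is governed by an explicit function of the covariance operators. No smoothness or eigenvalue condition is needed. For Gaussian curves with any injective covariance operators, we prove a lower bound for all estimators equivariant under translations and orthogonal transformations. The two bounds match up to a constant factor in the sample size. The estimator converges faster than $n^{-1/2}$ whenever the square roots of the covariance operators have ranges with trivial intersection, which is the Baire-generic case in infinite dimension. An example with additive and multiplicative noise gives exact polynomial rates.

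*Keywords:* Equivariance; Graybill–Deal estimator; Instance optimality; $k$-sample problems; Parallel sum.

## 1 Introduction

### 1.1 Statement of the problem

Xu, Wood and Yang (2025) test equality of $k\ge2$ mean functions without assuming equal covariances. Their motivation is that homogeneity, when present, should make inference from the combined data more accurate. Their statistic contains a covariance-weighted estimator of the common mean, but its accuracy is not studied.

This article asks how accurately the common mean can be estimated. One sample of $n$ curves gives error of order $n^{-1/2}$, and one might expect $k$ samples to improve only the constant. That expectation is wrong in infinite dimension. We give an estimator with the following properties.

- **(i)** The covariance operators are arbitrary and unknown, and $k\ge2$ is any fixed number.
- **(ii)** The curves need not be Gaussian or have independent scores. A bound on the kurtosis of linear functionals suffices.
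- **(iii)** It comes with a confidence ball whose coverage bound is uniform over the covariance operators.
- **(iv)** For Gaussian curves with injective covariance operators, it is optimal among equivariant estimators at each individual tuple of operators, up to a constant factor in the sample size.

### 1.2 Approaches based on basis function representations

Given $p$ basis functions, let $\bar y_j$ and $\hat\Sigma_j$ be the sample mean and covariance matrix of the scores in group $j$. The pooled estimator in Xu, Wood and Yang (2025) is
$$
\hat\mu^{(p)}=\Big(\sum_j n_j\hat\Sigma_j^{-1}\Big)^{-1}\sum_j n_j\hat\Sigma_j^{-1}\bar y_j. \tag{1}
$$
We make two changes. Differences of observed curves replace the prescribed basis. The whole mean function is then recovered by regressing curves on their scores, which removes truncation bias.

To see why the rate can change, suppose that two samples vary along two different lines through the mean. The lines cross at the mean and determine it exactly. In finite dimension this requires singular covariances. In infinite dimension, two injective covariance operators can have square roots whose ranges meet only at zero. The difficulty is to determine how much of this geometry can be learned from $n$ curves.

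### 1.3 Literature review

Estimator (1) goes back to Graybill and Deal (1959). Multivariate versions were studied by Chiou and Cohen (1985) and Loh (1991). Jing et al. (2026) treat covariance-aware shrinkage across finite-dimensional sources. For one functional population, Cai and Yuan (2011) and Gupta and Sriperumbudur (2026) obtain minimax rates for the mean, which are at best parametric.

With known covariances, the best pooled covariance is the parallel sum of Anderson and Duffin (1969). Fillmore and Williams (1971) describe its operator version, its connection with intersections of ranges, and von Neumann's theorem on disjoint dense ranges.

Differences between sample means act as control variates. A growing family of control variates can give faster than root-$n$ Monte Carlo integration (Oates, Girolami and Chopin, 2017; Portier and Segers, 2019). This is the closest precedent for our upper bound. See also Carrasco and Florens (2000) on infinitely many moment conditions.

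Several tools are borrowed:

- A basis of random curves is the range finder of Halko, Martinsson and Tropp (2011). Dereziński et al. (2020) relate it to ridge regularization.
- Lemma 1 is a version of the lower-tail bounds of Koltchinskii and Mendelson (2015) and Oliveira (2016).
- The sample splitting follows Schick (1986).
- The scaling step in Lemma 3 is in the spirit of Forster (2002).
- Lower bounds based on the span of the data are familiar in learning theory (Warmuth and Vishwanathan, 2005).

To our knowledge, the optimal error for a common mean function with unknown covariance operators has not been characterized before.

### 1.4 Our contributions

**(C1) An upper bound for all covariance operators.** Under the moment and balance conditions (2), Theorem 1 bounds the squared error in probability by a multiple of $\Psi(cn)$, where $\Psi$ is defined in (5). It also gives a confidence ball of that size.

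**(C2) A matching lower bound.** For Gaussian curves with injective covariance operators, Theorem 2 gives the lower bound $c\Psi(Cn)$ for every equivariant estimator, linear or not. In large finite dimension it gives a minimax bound for all estimators.

**(C3) A criterion for beating root-$n$.** Corollary 1 shows that the known-covariance limit law is attainable. This law is degenerate exactly when $\bigcap_j\operatorname{ran}K_j^{1/2}=\{0\}$, where $K_j$ is the covariance operator of group $j$.

**(C4) Exact rates.** For additive Gaussian noise of smoothness index $s$, and multiplicative noise with a Weierstrass gain of index $\beta<s$, the optimal equivariant squared error has order $n^{-1-(2s-1)(1-\beta/s)}$.

### 1.5 Structure of the article

Section 2 presents the estimator and the theory. Section 3 discusses implementation, and Section 4 treats the example. Section 5 states the main lemmas and proves the theorems. Section 6 is a discussion. The lemmas and the example are proved in the Supplementary Materials (Section 7).

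## 2 Pooled estimation for $k$ samples

### 2.1 Preliminaries

Let $H$ be a real separable Hilbert space, such as $L^2[0,1]$. We observe independent $X_{ji}\in H$, for $1\le j\le k$ and $1\le i\le n_j$. Within group $j$ they are identically distributed, with mean $\mu$ and trace-class covariance operator $K_j$. Put $n=\sum_jn_j$. For the upper bound we assume that, for some $\kappa\ge3$,
$$
\mathbb E\langle X_{j1}-\mu,f\rangle^4\le\kappa\langle f,K_jf\rangle^2\quad(f\in H),\qquad n_j\ge n/\kappa. \tag{2}
$$
The moment condition holds for Gaussian curves, and for linear models with independent standardized scores whose fourth moments are uniformly bounded.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$ and $\kappa$, and they may change between occurrences. The symbol $\sum_e$ denotes summation over an orthonormal basis of $H$.

The error $\varepsilon_j=\bar X_j-\mu$ has covariance $A_j=K_j/n_j$. The contrasts $D=(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_k-\varepsilon_1)$ are observable. For $u\in H^k$ define
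$$
J_ju=A_j^{1/2}u_j,\qquad Lu=(J_2u-J_1u,\dots,J_ku-J_1u).
$$
Let $P_0$ be the orthogonal projection onto $\ker L$, and put $A_*=J_jP_0J_j^*$. This operator does not depend on $j$. Since $\operatorname{ran}L^*=\{(A_l^{1/2}f_l)_l:\sum_lf_l=0\}$,
$$
\langle e,A_*e\rangle=\inf\Big\{\sum_l\langle e_l,A_le_l\rangle:\sum_le_l=e\Big\}. \tag{3}
$$
Thus $A_*$ is the parallel sum of the $A_l$. It vanishes exactly when $J_j(\ker L)=\bigcap_l\operatorname{ran}K_l^{1/2}$ is trivial.

A *weight* is a tuple $W=(W_1,\dots,W_k)$ of bounded operators with sum $I$. By (3), the mean squared error of $\sum_lW_l\bar X_l$ satisfies
$$
v(W):=\sum_l\operatorname{tr}(W_lA_lW_l^*)\ge\operatorname{tr}A_*. \tag{4}
$$

To describe the cost of unknown covariances, call an operator $Q$ on $H^{k-1}$ *admissible* if $Q=\sum_lT_l\otimes K_l$ for positive semidefinite $(k-1)\times(k-1)$ matrices $T_l$. Define
$$
S_Q=L^*QL,\qquad \operatorname{df}(Q)=\operatorname{tr}\{S_Q(I+S_Q)^{-1}\},\qquad \Psi_j(Q)=\operatorname{tr}\{J_j(I+S_Q)^{-1}J_j^*\},
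$$
and
$$
\Psi(\tau)=\inf\{\Psi_j(Q):1\le j\le k,\ Q\text{ admissible},\ \operatorname{df}(Q)\le\tau\}. \tag{5}
$$
Here $\Psi_j(Q)$ is the mean squared error of the best linear predictor of $\varepsilon_j$ from $Q^{1/2}D$ plus independent white noise. So $\Psi(\tau)$ is the error that remains when the contrasts are used with $\tau$ degrees of freedom. For $k=2$, simply $Q=t_1K_1+t_2K_2$ with scalars $t_1,t_2\ge0$.

The function $\Psi$ is nonincreasing. Multiplying every $n_j$ by $\rho$ divides it by $\rho$.

### 2.2 A pooled estimator

For convenience, let each $n_j$ be divisible by four. For a finite-dimensional subspace $E$, let $\mathcal W_j(E)$ be the set of weights such that $W_l-\delta_{lj}I$ vanishes on $E^\perp$ for all $l$.

**Algorithm 1.** Choose an integer $m$, and split each sample into four equal folds.

**Step 1.** In fold 1, take $m$ disjoint pairs $(X,X')$ from each group $l$, and form the differences $b_{li}=(X-X')/\sqrt2$. Let $E$ be the span of these $km$ curves.

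**Step 2.** Define $\hat v$ by replacing each $K_l$ in (4) with its unbiased sample version $\hat K_l$ from fold 2. For each $j$, let $\hat W^{(j)}$ minimize $\hat v$ over $\mathcal W_j(E)$. Among minimizers, take the one closest to $(\delta_{lj}I)_l$ in Hilbert–Schmidt norm.

**Step 3.** Define $\tilde v$ in the same way from fold 3. Let $\hat W$ be the first candidate $\hat W^{(j)}$ with the smallest value of $\tilde v$.

**Step 4.** Apply $\hat W$ to the sample means of fold 4.

**Step 5.** Repeat for all four cyclic orders of the folds. Let $\hat\mu$ be the average of the four estimates, and let $\hat\sigma^2$ be the largest of the four values $\tilde v(\hat W)$.

**Theorem 1.** *Assume (2). For $1\le m\le cn$ and $x>0$,*
$$
\mathbb P\big\{\|\hat\mu-\mu\|^2+\hat\sigma^2>x\,\Psi(cm)\big\}\le \frac Cx+\frac Cm.
$$
*Moreover, for $0<\alpha<1$,*
$$
\mathbb P\big\{\|\hat\mu-\mu\|\le4\hat\sigma/\sqrt\alpha\big\}\ge1-\alpha-Cn^{-1/3}.
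$$

**Corollary 1.** *Assume (2), fix the $k$ distributions, and let $n_j/n\to c_j$ and $m\to\infty$ with $m\le cn$. Let $K_*$ be the parallel sum of the operators $K_j/c_j$.*

*(a) If $m/n\to0$, then $\sqrt n(\hat\mu-\mu)\to N(0,K_*)$ in distribution in $H$.*

*(b) We have $\|\hat\mu-\mu\|=o_P(n^{-1/2})$ whenever*
$$
\bigcap_j\operatorname{ran}K_j^{1/2}=\{0\}. \tag{6}
$$
*If the curves are Gaussian and (6) fails, no translation-equivariant estimator has this property.*

*(c) If $\dim H=\infty$, the tuples satisfying (6) form a dense $G_\delta$ set among all tuples of covariance operators, in trace norm.*

### 2.3 Optimality

A lower bound at one tuple $(K_1,\dots,K_k)$ must exclude estimators that have those operators built in. Call a Borel estimator *equivariant* if
$$
\tilde\mu\big((a+UX_{ji})_{j,i}\big)=a+U\tilde\mu\big((X_{ji})_{j,i}\big)
$$
for all $a\in H$ and all orthogonal $U$. Algorithm 1 is equivariant. So are the usual procedures based on empirical principal components or ridge inverses, including their cross-validated versions. An equivariant estimator may be designed with full knowledge of the eigenvalues of the $K_j$ and of the angles between their eigenfunctions.

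**Theorem 2.** *There are $c,C>0$, depending only on $k$, with the following property. Suppose that the curves are Gaussian, that all $K_j$ are injective, and that $Cn<\dim H\le\infty$.*

*(a) Every equivariant estimator satisfies*
$$
\mathbb P\big\{\|\tilde\mu-\mu\|^2\ge c\,\Psi(Cn)\big\}\ge\tfrac12.
$$

*(b) If $\dim H<\infty$, every estimator satisfies*
$$
\sup_{\mu,U}\mathbb P_{\mu,(UK_jU^*)_j}\big\{\|\tilde\mu-\mu\|^2\ge c\,\Psi(Cn)\big\}\ge\tfrac14,
$$
*where $U$ ranges over the orthogonal group.*

The two theorems give a comparison that does not mention $\Psi$.

**Corollary 2.** *There is an integer $\rho=\rho(k,\kappa)$ such that, under (2) and the assumptions of Theorem 2, the following holds for some $r>0$. Every equivariant estimator based on $n_1,\dots,n_k$ curves has error at least $r$ with probability at least $1/2$. Algorithm 1, based on $\rho n_1,\dots,\rho n_k$ curves with $m=\lfloor c\rho n\rfloor$, has error at most $r/2$ with probability at least $0.99$.*

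## 3 Practical advice for implementation

### 3.1 Computation

Let $\Phi:\mathbb R^p\to H$ map the coordinate vectors to a basis of $E$. The scores are $y=\Phi^*X$, and $\hat\Sigma_l=\Phi^*\hat K_l\Phi$. When these matrices are invertible, candidate $j$ gives the estimate
$$
\bar X_j+\hat K_j\Phi\hat\Sigma_j^{-1}(\hat\mu^{(p)}-\bar y_j),
$$
with covariances from fold 2 and means from fold 4. Only (1) and a linear regression are needed. The function $\Psi$ is never computed.

### 3.2 The imperfect sampling case

If all curves are recorded on a common grid of $d$ points with centred measurement errors, take $H=\mathbb R^d$ and include the error covariance in $K_j$. Theorem 1 applies whenever (2) holds, with constants independent of $d$. Nonsingular errors make $\operatorname{tr}A_*$ positive, and this limits the gain on a fixed grid.

## 4 Application to additive and multiplicative noise

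Let $H$ be $L^2$ of the circle $\mathbb R/\mathbb Z$. Let $Z_{ji}$ be independent centred stationary Gaussian processes with Fourier variances $(1+|q|)^{-2s}$, $q\in\mathbb Z$, where $s>1/2$. These are periodic processes of Matérn type. Suppose that $n_1=n_2$ and
$$
X_{1i}=\mu+Z_{1i},\qquad X_{2i}=\mu+gZ_{2i},
$$
where the gain $g$ is a bounded function. The case $g=\mu$ describes one instrument with baseline drift and another with relative error.

**Proposition 1.** *(a) If there is no interval on which $g$ agrees almost everywhere with a function in the Sobolev space $H^s$, then (6) holds.*

*(b) Let $g(t)=1+\sum_{r\ge1}4^{-\beta r}\{1+\cos(2\pi4^rt)\}$, with $0<\beta<s$. Then, with constants depending on $s$ and $\beta$,*
$$
\Psi(\tau)\asymp n^{-1}\tau^{-(2s-1)(1-\beta/s)}\qquad(\tau\ge1).
$$
*Consequently, for $m=\lfloor cn\rfloor$,*
$$
\|\hat\mu-\mu\|^2=O_P\big(n^{-1-(2s-1)(1-\beta/s)}\big),
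$$
*and no equivariant estimator has squared error of smaller order.*

For $s=2$ and $\beta=1/2$, each sample mean has squared error of order $n^{-1}$, while pooling gives $n^{-13/4}$. The estimator uses no knowledge of $s$, $\beta$ or $g$.

## 5 Proofs of Theorems

For the lower bound we use the following construction. Let $z_{li}$, for $1\le l\le k$ and $0\le i<N$, be independent Gaussian white noises on $H$. Put
$$
z=(z_{10},\dots,z_{k0}),\qquad\varepsilon_l=J_lz,\qquad D=Lz,\qquad R_{li}=K_l^{1/2}z_{li}\quad(i\ge1).
$$
A white noise is only ever paired with a fixed vector or acted on by a Hilbert–Schmidt operator. Write $D_a$ for the components of $D$. Let $\mathcal G$ be the $\sigma$-field generated by
$$
z_{li}\ (i\ge1),\qquad\langle R_{li},D_a\rangle,\qquad\langle D_a,D_{a'}\rangle. \tag{7}
$$

We also use an elementary fact. If $Y_e\ge0$, the numbers $a_e\ge0$ are summable, and $\mathbb P(Y_e<a_e)\le\delta$ for each $e$, then
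$$
\mathbb P\Big(\sum_eY_e<\tfrac12\sum_ea_e\Big)\le2\delta. \tag{8}
$$
This is Markov's inequality applied to $\sum_ea_e1\{Y_e<a_e\}$.

### 5.1 Main Lemmas

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be independent copies of a random element $Y$ of a separable Hilbert space. Suppose that $S=\mathbb E(Y\otimes Y)$ is trace class and that $\mathbb E\langle Y,u\rangle^4\le\kappa\langle u,Su\rangle^2$ for all $u$. Put $\hat S=m^{-1}\sum_iY_i\otimes Y_i$. If $m\ge2048\kappa\operatorname{tr}\{S(I+S)^{-1}\}$, then*
$$
I+\hat S\succeq\tfrac12(I+S)
$$
*with probability at least $1-e^{-m/(32\kappa^2)}$. If $m\ge2048\kappa\operatorname{rank}S$, then $\hat S\succeq S/2$ with the same probability bound.*

**Lemma 2.** *Assume (2) and $1\le m\le cn$. Let $Q$ be admissible with $\operatorname{df}(Q)\le cm$. There is an event $\mathcal A$, determined by folds 1 and 2, such that $\mathbb P(\mathcal A^c)\le C/m$ and, for every $j$,*
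$$
\mathbb E\big[\{v(\hat W^{(j)})-\operatorname{tr}A_*\}1_{\mathcal A}\big]\le C\{\Psi_j(Q)-\operatorname{tr}A_*\}+C\frac mn\operatorname{tr}A_*. \tag{9}
$$
*For every fixed weight $W$, the variable $\tilde v(W)$ has mean $v(W)$ and variance at most $Cv(W)^2/n$.*

**Lemma 3.** *Suppose that all $K_l$ are injective and $\dim H>CN$. There is an admissible $Q$ with $\operatorname{df}(Q)\le CN$ such that, for every $j$ and every $\mathcal G$-measurable random element $Y$ of $H$,*
$$
\mathbb P\{\|\varepsilon_j-Y\|^2<c\,\Psi_j(Q)\}\le\tfrac18.
$$
*Here $c$ and $C$ depend only on $k$.*

**Proof of Theorem 1.** It suffices to treat one order of the folds and take a union bound. Conditionally on folds 1–3, the estimate in Step 4 has mean squared error $4v(\hat W)$.

Fix $j$ and an admissible $Q$ with $\operatorname{df}(Q)\le cm$. By Lemma 2 and Chebyshev's inequality, all $k$ candidates satisfy $v/2\le\tilde v\le2v$ outside an event of probability $C/n$. When they do,
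$$
v(\hat W)\le4v(\hat W^{(j)}),\qquad\tilde v(\hat W)\le2v(\hat W^{(j)}).
$$
Also, (9) gives $\mathbb E[v(\hat W^{(j)})1_{\mathcal A}]\le C\Psi_j(Q)$. Markov's inequality now proves the first assertion with $\Psi_j(Q)$ in place of $\Psi(cm)$. Let $\Psi_j(Q)$ decrease to the infimum.

For coverage, put $\eta=n^{-1/3}$. Chebyshev's inequality gives $\tilde v(\hat W)\ge(1-\eta)v(\hat W)$ outside an event of probability $C\eta$. On the remaining event, the conditional probability that the squared error exceeds $16\tilde v(\hat W)/\alpha$ is at most $\alpha/\{4(1-\eta)\}$. Sum over the four orders and use the triangle inequality. ∎

**Proof of Corollary 1.** Let $J_j^\infty$ and $L^\infty$ be defined with $K_j/c_j$ in place of $A_j$. Take $T_l=ntI$ for all $l$, with $t$ fixed. Then $\operatorname{df}(Q)$ stays bounded, and
$$
n\Psi_j(Q)\to\operatorname{tr}\{J_j^\infty(I+tS_0)^{-1}J_j^{\infty*}\},\qquad S_0=L^{\infty*}\Big(I\otimes\sum_lK_l\Big)L^\infty.
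$$
The components of $L^\infty u$ are orthogonal to $\bigcap_l\ker K_l$, so $\ker S_0=\ker L^\infty$. The limit therefore decreases to $\operatorname{tr}K_*$ as $t\to\infty$. By (3), $nA_*$ lies between $(1-o(1))K_*$ and $(1+o(1))K_*$. Applying (9) to every $j$ gives
$$
n\{v(\hat W)-\operatorname{tr}A_*\}\to0\quad\text{in probability}, \tag{10}
$$
provided that $m/n\to0$ or $K_*=0$. This proves the first claim in (b).

For (a), fix $\eta>0$. Choose a weight $W^\eta$ such that $K^\eta=\sum_lW_l^\eta K_lW_l^{\eta*}/c_l$ has trace at most $\operatorname{tr}K_*+\eta$. Such a weight exists in $\mathcal W_1(E)$ for a large enough fixed $E$, by (13) below and dominated convergence. The parallelogram law, with (4) applied to the midpoint of $\hat W$ and $W^\eta$, gives
$$
v(\hat W-W^\eta)\le2\{v(\hat W)-\operatorname{tr}A_*\}+2\{v(W^\eta)-\operatorname{tr}A_*\}\le\frac{2\eta+o_P(1)}n.
$$
Thus replacing $\hat W$ by $W^\eta$ in Step 4 changes each estimate by a term with conditional mean square at most $\{8\eta+o_P(1)\}/n$.

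After this replacement, the average of the four estimates is $\sum_lW_l^\eta\bar X_l$. By the Hilbert space central limit theorem, its scaled error tends to $N(0,K^\eta)$. Since $K^\eta-K_*$ is positive semidefinite with trace at most $\eta$, letting $\eta\to0$ proves (a).

For Gaussian curves, $J_1P_0z\sim N(0,A_*)$ is independent of $D$ and of the within-group residuals. The remainder $\varepsilon_1-J_1P_0z$ is a function of $D$. Hence the error of a translation-equivariant estimator is $J_1P_0z$ plus an independent term. This cannot be $o_P(n^{-1/2})$ if $K_*\ne0$, which completes (b).

For (c), $\operatorname{tr}K_*$ is an infimum, over weights, of functions continuous in trace norm. Its zero set is therefore a $G_\delta$. For density, approximate $K_1$ and $K_2$ by finite-rank operators. Then tilt the range of the second slightly into the orthogonal complement of both ranges, so that the two ranges meet only at zero. ∎

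**Proof of Theorem 2.** (a) Take $\mu=0$ and $N=C_1n$, with $C_1$ a large integer. Identify $R_{l1},\dots,R_{l,n_l-1}$ with orthonormal within-group contrasts of sample $l$. The other $R_{li}$ are auxiliary. Let $F$ be the span of all the $R_{li}$, and let $P_F$ be the projection onto it.

Reflection in the affine hull of the data fixes the data, so it fixes $\tilde\mu$. Thus
$$
\tilde\mu=\sum_{l,i}a_{li}X_{li},\qquad\sum_{l,i}a_{li}=1. \tag{11}
$$
The data are almost surely affinely independent, so the coefficients are unique. By equivariance, they are Borel functions of the pairwise distances between curves. These distances are $\mathcal G$-measurable.

Let $\theta_l=\sum_{q\ge n}\lambda_q(A_l)>0$, with the eigenvalues in decreasing order. Choose $j$ to minimize $\theta_j$. We combine three bounds.

First, (11) expresses $\tilde\mu$ as a linear combination of the $k$ sample means and the $n-k$ within-group contrasts. Some sample mean has coefficient at least $1/k$. Hence $\|\tilde\mu\|\ge k^{-1}\min_ld_l$, where $d_l$ is the distance from $\varepsilon_l$ to the span of the other $n-1$ vectors. Given those vectors, $d_l^2$ is a weighted sum of $\chi_1^2$ variables with total weight at least $\theta_l$. By (8) and a union bound,
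$$
\mathbb P(\|\tilde\mu\|^2<c\theta_j)\le\tfrac18. \tag{12}
$$

Second, put $t=n/\theta_j$ and apply Lemma 1 to the vectors $(t/n_j)^{1/2}R_{ji}$. Their covariance is $tA_j$, and $\operatorname{tr}\{tA_j(I+tA_j)^{-1}\}\le2n$. For large $C_1$, with probability at least $7/8$,
$$
I-P_F\preceq(I+\hat S)^{-1}\preceq2(I+tA_j)^{-1}.
$$
On this event, $\operatorname{tr}\{(I-P_F)A_j\}\le4\theta_j$. Since $\varepsilon_j$ is independent of $F$, Markov's inequality gives
$$
\mathbb P\{\|(I-P_F)\varepsilon_j\|^2>32\theta_j\}\le\tfrac14.
$$

Third, $Y=P_F(\varepsilon_j-\tilde\mu)$ is $\mathcal G$-measurable by (11), and $\varepsilon_j-Y=(I-P_F)\varepsilon_j+P_F\tilde\mu$. Lemma 3 and the preceding two bounds show that, with probability at least $1/2$,
$$
c\Psi(Cn)\le c\Psi_j(Q)\le32\theta_j+\|\tilde\mu\|^2\le C\|\tilde\mu\|^2.
$$

(b) Let $X$ denote data with mean zero and covariances $K_j$. Draw $U$ from Haar measure and $\mu$ uniformly from a large ball, and observe $\mu+UX$. Put $\mu'=\mu+U\bar X_1$. As the radius grows, the law of $(\mu',U,X)$ comes within $o(1)$ in total variation of the law under which $\mu'$ is uniform on the ball and independent of $(U,X)$. Under the latter law, the norm of the error is $\|\mu^\circ\|$, where
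$$
\mu^\circ=\bar X_1+U^{-1}\big\{\tilde\mu\big(\mu'+U(X-\bar X_1)\big)-\mu'\big\}.
$$
The conditional law of $\mu^\circ$ given $X$ is equivariant. Its projection onto the affine hull of $X$ can therefore be written as (11), with coefficients depending on the distances and on an independent random variable. The proof of (a) applies to this projection.

By reflection symmetry, given $X$ and the projection, $\|\mu^\circ\|$ is at least the norm of the projection with probability at least $1/2$. This gives the bound $1/4$. ∎

**Proof of Corollary 2.** Let $r^2=c\Psi(Cn)$ be the bound in Theorem 2. It is positive. Indeed, $S_Q$ has at most $2\operatorname{df}(Q)$ eigenvalues above one, so $\Psi_j(Q)\ge\frac12\sum_{q>2\operatorname{df}(Q)}\lambda_q(A_j)$, and we may take the constant in the dimension condition to be at least twice that in the argument of $\Psi$.

With sample sizes $\rho n_j$, Theorem 1 bounds the squared error by $x\rho^{-1}\Psi(c\rho n)$, where $\Psi$ refers to the original sizes. The failure probability is at most $C/x+C/(\rho n)$. Choose $x$ large, and then $\rho$ a large multiple of four. ∎

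## 6 Discussion

Unequal covariances are usually treated as an obstacle in multi-population problems. For a common mean function they can improve the order of the error, and $\Psi$ measures the attainable gain.

The results have three limitations. The constants have not been optimized, and no numerical study is reported. The lower bound concerns Gaussian curves and, in infinite dimension, equivariant estimators. Finally, the gain relies on exact equality of the means, which a test cannot establish.

A simple safeguard against the last problem is to project $\hat\mu$ onto the ball with centre $\bar X_1$ and radius $a_n/\sqrt n$, where $a_n\to\infty$ slowly. If the means are equal, this does not increase the error, with probability tending to one. If they differ, the result still estimates the first mean with error $O_P(a_n/\sqrt n)$.

## References

Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26, 576–594.

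Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

Chiou, W.-J. and Cohen, A. (1985). On estimating a common multivariate normal mean vector. *Ann. Inst. Statist. Math.* 37, 499–506.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS* 33.

Fillmore, P. A. and Williams, J. P. (1971). On operator ranges. *Adv. Math.* 7, 254–281.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 612–625.

Graybill, F. A. and Deal, R. B. (1959). Combining unbiased estimators. *Biometrics* 15, 543–550.

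Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

Jing, W., Chen, X., Duan, Y., Wang, K. and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* 2015, 12991–13008.

Loh, W.-L. (1991). Estimating the common mean of two multivariate normal distributions. *Ann. Statist.* 19, 297–313.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79, 695–718.

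Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 1175–1194.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 1168–1186.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14, 1139–1151.

Warmuth, M. K. and Vishwanathan, S. V. N. (2005). Leaving the span. *Proceedings of COLT 2005*.

Xu, C., Wood, A. T. A. and Yang, Y. (2025). Equivalence test for mean functions from multi-population functional data. arXiv:2509.24242.

## 7 Supplementary Materials

### 7.1 Proofs of Main Lemmas

**Proof of Lemma 1.** The required inequality is immediate at vectors $u$ with $\langle u,Su\rangle\le\|u\|^2$. By scaling, it remains to show that $\langle u,\hat Su\rangle\ge1/2$ on
$$
\mathcal U=\{u:\langle u,Su\rangle=1,\ \|u\|\le1\}.
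$$
The function $\phi(x)=\min(x^2,\kappa)$ is $2\sqrt\kappa$-Lipschitz, and $\phi(x)\ge x^2-x^4/(4\kappa)$. Hence $\mathbb E\phi(\langle Y,u\rangle)\ge3/4$ on $\mathcal U$.

On this set, $\langle u,(I+S)u\rangle\le2$. With independent random signs $\sigma_i$, symmetrization and contraction give
$$
\begin{aligned}
\mathbb E\sup_{u\in\mathcal U}\Big\{\mathbb E\phi(\langle Y,u\rangle)-\frac1m\sum_i\phi(\langle Y_i,u\rangle)\Big\}
&\le4\sqrt{2\kappa}\,\mathbb E\Big\|(I+S)^{-1/2}\frac1m\sum_i\sigma_iY_i\Big\|\\
&\le4\Big[\frac{2\kappa\operatorname{tr}\{S(I+S)^{-1}\}}m\Big]^{1/2}\le\frac18.
\end{aligned}
$$
Changing one observation changes the supremum by at most $\kappa/m$. By the bounded differences inequality, the supremum is at most $1/4$ with the stated probability. This proves the first assertion. For the second, apply the first to $tY$ and let $t\to\infty$; the corresponding events decrease. ∎

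**Proof of Lemma 2.** Normalized differences of independent pairs have covariance $K_l$. They satisfy the moment bound in (2), since $(\kappa+3)/2\le\kappa$.

*The basis.* A weight in $\mathcal W_j(E)$ has $W_l^*e=\delta_{lj}e-f_l$, where $f$ belongs to
$$
\mathcal F=\Big\{f\in E^k:\sum_lf_l=0\Big\}.
$$
The minimization can be done separately for each $e$, because the minimum-norm solution is a bounded linear function of $e$. Thus
$$
v_j(E):=\min_{W\in\mathcal W_j(E)}v(W)=\sum_e\operatorname{dist}^2(J_j^*e,L^*E^{k-1}). \tag{13}
$$

Let $\omega_{la}$ be the columns of $T_l^{1/2}$. For each $(l,a)$, consider the vectors $L^*(\omega_{la}\otimes b_{li})$, $1\le i\le m$. The covariances of these $k(k-1)$ families sum to $S_Q$. Each is therefore at most $S_Q$, and Lemma 1 applies to each family.

Let $\hat S$ be the sum of the empirical covariances. Adding the inequalities gives $2k^2(I+\hat S)\succeq I+S_Q$, outside an event of probability $Ce^{-cm}$. The range of $\hat S$ lies in $L^*E^{k-1}$. Hence, for every $x\in H^k$,
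$$
\operatorname{dist}^2(x,L^*E^{k-1})\le\langle x,(I+\hat S)^{-1}x\rangle\le2k^2\langle x,(I+S_Q)^{-1}x\rangle.
$$
Taking $x=(I-P_0)J_j^*e$ and summing over $e$ yields
$$
v_j(E)-\operatorname{tr}A_*\le2k^2\{\Psi_j(Q)-\operatorname{tr}A_*\}. \tag{14}
$$

*The regression.* A sample covariance from $N_l=n_l/4$ curves is the average, over all pairings, of the empirical second moment of $\lfloor N_l/2\rfloor$ normalized pair differences. It also dominates half of each of these second moments. The first fact, with Jensen's and the Cauchy–Schwarz inequalities, gives
$$
\operatorname{Var}\langle f,\hat K_lf'\rangle\le\frac Cn\langle f,K_lf\rangle\langle f',K_lf'\rangle. \tag{15}
$$
Condition on fold 1. Since $\dim E\le km$ and $m\le cn$, the second fact and Lemma 1 show that $\hat K_l\succeq K_l/4$ as forms on $E$, for all $l$, outside an event of probability $Ce^{-cn}$. Let $\mathcal A$ be the event on which these inequalities and (14) hold.

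Write $a(f,f')=\sum_l\langle f_l,A_lf_l'\rangle$, and let $\hat a$ be its empirical version. Fix $e$ and $j$. Let $f^*,\hat f\in\mathcal F$ be the population and empirical solutions, and put
$$
r=(\delta_{lj}e)_l-f^*,\qquad\Delta=\hat f-f^*.
$$
The normal equations say that $a(r,\cdot)=0$ on $\mathcal F$ and that $\hat a(\Delta,\Delta)=\hat a(r,\Delta)$. The excess risk in direction $e$ is $a(\Delta,\Delta)$.

Vectors in $\mathcal F$ that are null for $a$ are almost surely null for $\hat a$. Let $u$ range over an $a$-orthonormal basis of $\mathcal F$ modulo these vectors. On $\mathcal A$,
$$
a(\Delta,\Delta)\le16\sum_u\hat a(r,u)^2.
$$
There are at most $k^2m$ terms. Each $\hat a(r,u)$ has conditional mean zero and, by (15), conditional variance at most $Ca(r,r)/n$. Summing over $e$ bounds the conditional expectation of $\{v(\hat W^{(j)})-v_j(E)\}1_{\mathcal A}$ by $C(m/n)v_j(E)$. Together with (14), this proves (9).

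Finally, apply (15) to fold 3 with $f=f'=W_l^*e$. Summing the standard deviations over $e$ and $l$ gives the variance bound for $\tilde v(W)$. ∎

**Proof of Lemma 3.** We construct a direction in which $z$ can move without changing (7) to first order, and integrate by parts along it. Put $q=k(k-1)$ and $\tau=C_2N$, with $C_2$ a large integer depending on $k$. We assume $\dim H>q\tau$.

*Step 1: choice of $Q$.* Over positive definite $T_1,\dots,T_k$, minimize
$$
\Xi(T)=\log\det(I+S_Q)-\tau\sum_l\log\det T_l.
$$
To see that the minimum exists, let $t$ be the largest eigenvalue among the $T_l$. Then $S_Q\succeq tL^*(\omega\omega^\top\otimes K_l)L$ for some $l$ and some unit vector $\omega$.

The map $f\mapsto L^*(\omega\otimes K_l^{1/2}f)$ is injective. By compactness of the unit sphere, eigenvalue number $q\tau+1$ of $L^*(\omega\omega^\top\otimes K_l)L$ is at least some $c_0>0$, uniformly in $\omega$ and $l$. Hence
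$$
\Xi(T)\ge(q\tau+1)\log(1+c_0t)-q\tau\log t,
$$
which tends to infinity with $t$. If $t$ stays bounded and some eigenvalue tends to zero, then again $\Xi\to\infty$. So a minimizer exists.

Fix a minimizer, and write $S=S_Q$. With $\omega_{la}$ the columns of $T_l^{1/2}$, define
$$
G_{la}f=L^*(\omega_{la}\otimes K_l^{1/2}f),
$$
so that $S=\sum_{l,a}G_{la}G_{la}^*$. Differentiating $\Xi$ in the directions $T_l^{1/2}\Delta T_l^{1/2}$, with $\Delta$ symmetric, gives
$$
\operatorname{tr}\{G_{la}^*(I+S)^{-1}G_{la'}\}=\tau\delta_{aa'}. \tag{16}
$$
In particular, $\operatorname{df}(Q)=q\tau$.

*Step 2: a well-conditioned matrix.* Let $G=[G_{la}]:H^q\to H^k$, and put
$$
B=(I+S)^{-1}G,\qquad M=G^*B.
$$
Then $B^*B\preceq M\preceq I$ and $\operatorname{tr}M=q\tau$. For $\xi\in\mathbb R^{qN}$, define $(Z\xi)_{la}=\sum_{i=0}^{N-1}\xi_{lai}z_{li}$. Put $\Gamma=Z^*MZ$.

By (16), $\mathbb E\Gamma=\tau I$. For a unit vector $\xi$, the covariance of $Z\xi$ is at most $I$. Thus $\xi^\top\Gamma\xi$ is a sum of independent $\chi_1^2$ variables with weights in $[0,1]$ that sum to $\tau$. Bernstein's inequality and a $1/4$-net give
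$$
\mathbb P(\|\Gamma/\tau-I\|>1/4)\le2\cdot9^{qN}e^{-c\tau}. \tag{17}
$$

Let $\chi$ be the function of $\|\Gamma/\tau-I\|$ that equals one on $[0,1/4]$, vanishes on $[1/2,\infty)$, and is linear in between. All derivatives below are with respect to $z$ alone. On $\{\chi>0\}$,
$$
\Gamma\succeq\tfrac\tau2I,\qquad\|d\Gamma\|\le2\|M^{1/2}Z\|\,\|dz\|\le C\sqrt\tau\,\|dz\|.
$$
It follows that $\|\nabla\chi\|\le C$.

*Step 3: the direction.* Fix $e\in H$ with $e\ne0$, and put
$$
x=J_j^*e,\qquad h=(I+S)^{-1}x,\qquad y=G^*h=B^*x,\qquad\psi=\langle x,h\rangle=\|h\|^2+\|y\|^2.
$$
On $\{\chi>0\}$, define
$$
\xi=\Gamma^{-1}Z^*y,\qquad\zeta=\xi^\top\Gamma\xi,\qquad V=\chi\,(h-BZ\xi),
$$
and set these quantities to zero elsewhere.

By construction, $Z^*G^*V=0$. Since each $T_l$ is invertible, every component of $LV$ is orthogonal to every $K_l^{1/2}z_{li}$, including $i=0$. These components are therefore orthogonal to all $R_{li}$ and all $D_a$. As $D=Lz$, every variable in (7) has derivative zero in the direction $V$.

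Since $\mathbb E\|Z^*y\|^2=N\|y\|^2$, we also have
$$
\langle x,V\rangle=\chi(\psi-\zeta),\qquad\|BZ\xi\|^2\le\zeta,\qquad\mathbb E\zeta\le2N\psi/\tau. \tag{18}
$$

On $\{\chi>0\}$, differentiation gives
$$
d(BZ\xi)=B(I-Z\Gamma^{-1}Z^*M)(dZ)\xi+BZ\Gamma^{-1}(dZ)^*(y-MZ\xi).
$$
We bound the two terms as linear maps of $dz$.

For the first, $M^{1/2}(I-Z\Gamma^{-1}Z^*M)=(I-\Pi)M^{1/2}$, where $\Pi$ projects onto the range of $M^{1/2}Z$. The map $dz\mapsto(dZ)\xi$ has norm at most $\|\xi\|$. Since $B^*B\preceq M$, the squared Hilbert–Schmidt norm of the first term is at most $\operatorname{tr}(M)\|\xi\|^2\le2q\zeta$.

For the second, $\|BZ\Gamma^{-1}\|^2\le2/\tau$, and the map $dz\mapsto(dZ)^*w$ has Hilbert–Schmidt norm $\|w\|$. The squared Hilbert–Schmidt norm of the second term is thus at most $4(\psi+\zeta)/\tau$.

Combining these bounds with (18) and $\|\nabla\chi\|\le C$, we obtain
$$
\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_{\rm HS}^2\le C\psi. \tag{19}
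$$

*Step 4: integration by parts.* The field $V$ is a finite sum of Gaussian polynomials multiplied by compactly supported Lipschitz functions of $\Gamma$. It therefore belongs to the Gaussian Sobolev space $\mathbb D^{1,2}(H^k)$. For such fields the divergence $\delta(V)$ satisfies
$$
\mathbb E\langle\nabla f,V\rangle=\mathbb E\{f\delta(V)\}\quad(f\in\mathbb D^{1,2}),\qquad\mathbb E\delta(V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_{\rm HS}^2.
$$
See Nualart (2006, Proposition 1.3.1), applied conditionally on the $z_{li}$ with $i\ge1$.

Let $Y_0$ be a smooth real function, with bounded gradient, of finitely many of the scalar variables in (7). For $b>0$, choose a smooth $\phi$ with $|\phi|\le2b$ and $0\le\phi'\le1$, such that $\phi'=1$ on $[-b,b]$. Take $f=\phi(\langle e,\varepsilon_j\rangle-Y_0)$. The derivative of $Y_0$ along $V$ vanishes, so (18) and (19) give
$$
\mathbb E\big\{\phi'(\langle e,\varepsilon_j\rangle-Y_0)\,\chi(\psi-\zeta)\big\}\le Cb\sqrt\psi.
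$$
Consequently,
$$
\mathbb P(|\langle e,\varepsilon_j\rangle-Y_0|<b)\le\mathbb P(\chi<1)+\frac{2N}\tau+\frac{Cb}{\sqrt\psi}.
$$
Every real $\mathcal G$-measurable variable is an almost sure limit of such $Y_0$. By Fatou's lemma, the inequality extends to $Y_0=\langle e,Y\rangle$.

By (17), we can choose $C_2$ large and $b=c\sqrt\psi$ so that the right side is at most $1/16$. As $e$ runs through an orthonormal basis, the values of $\psi$ sum to $\Psi_j(Q)$. An application of (8) completes the proof. ∎

### 7.2 Proof of Proposition 1

Let $\Lambda$ be the Fourier multiplier $(1+|q|)^{-s}$. Then $K_1=\Lambda^2$ and $K_2=g\Lambda^2g$. The ranges of their square roots are $H^s$ and $gH^s$.

(a) Suppose that $f_1=gf_2\ne0$ with $f_1,f_2\in H^s$. Since $s>1/2$, the function $f_2$ is continuous, and so is bounded away from zero on some interval. The space $H^s$ is an algebra and is stable under composition with smooth functions. Hence $g=f_1/f_2$ agrees with an $H^s$ function on that interval, a contradiction.

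(b) By scaling we may take $A_j=K_j$. By monotonicity it suffices to treat large $\tau$. Since $1\le g\le C$, the $q$th eigenvalues of $K_1$, $K_2$ and $K=K_1+K_2=LL^*$ all have order $q^{-2s}$. Let $N\asymp\tau$ be a power of four, and put $\ell=N^{1-\beta/s}/4$. We show that $\Psi(\tau)\asymp\ell^{1-2s}$.

*Upper bound.* Take $Q=tK_1$ with $t=c\tau^{4s}$. The eigenvalues of $S_Q$ are at most those of $tK^2$, so $\operatorname{df}(Q)\le\tau$ for small $c$.

Use the interpretation of $\Psi_2(Q)$ as a prediction error, with $\varepsilon_1=Z_1$, $\varepsilon_2=gZ_2$ and $D=gZ_2-Z_1$. Write $f[q]$ for the $q$th Fourier coefficient of $f$. For $|q|\le\ell$,
$$
D[N+q]=\tfrac12N^{-\beta}Z_2[q]+\sum_{q'\ne N}g[q']\,Z_2[N+q-q']-Z_1[N+q].
$$
Every nonzero term after the first involves a frequency of modulus at least $N/2$. The coefficients of $g$ are absolutely summable, so these terms together have variance $O(N^{-2s})$. The added white noise contributes variance $t^{-1}(1+N+q)^{2s}=O(N^{-2s})$.

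Thus $Z_2[q]$ can be predicted with mean squared error $O(N^{2\beta-2s})=O(\ell^{-2s})$. Predict the remaining coefficients by zero and multiply by $g$. This gives $\Psi_2(Q)\le C\ell^{1-2s}$.

*Lower bound.* Let $Q=t_1K_1+t_2K_2$ have $\operatorname{df}(Q)\le\tau$. The eigenvalues of $S_Q$ are at least those of $t_jK_j^2$, and at most $2\tau$ of them exceed one. Hence $t_1,t_2\le CN^{4s}$.

Define
$$
d(t)=\sum_{4^r>N}4^{-\beta r}\cos(2\pi4^rt)-\frac{N^{-\beta}}{4^{2\beta}-1}\cos(2\pi Nt).
$$
Then $\|d\|_\infty\le CN^{-\beta}$ and $\int gd=0$. All frequencies of $d$ and of $gd$ therefore have modulus at least $3N/4$.

For $f(t)=\sqrt2\cos(2\pi qt)$ with $1\le q\le\ell$, put $h_1=(g-d)f$ and $h_2=gf$. The function $g-d$ is a trigonometric polynomial of degree $N$. The vector $u$ with $J_1u=h_1$ and $J_2u=h_2$ satisfies
$$
\|u\|^2=\|\Lambda^{-1}h_1\|^2+\|\Lambda^{-1}f\|^2\le C\Big\{\ell^s+\sum_{4^r\le N}4^{-\beta r}(4^r+\ell)^s\Big\}^2\le C\ell^{2s}.
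$$
The frequencies of $df$ and $gdf$ have modulus at least $N/2$, so
$$
\langle u,S_Qu\rangle=t_1\|\Lambda(df)\|^2+t_2\|\Lambda(gdf)\|^2\le CN^{2s-2\beta}\le C\ell^{2s}.
$$
For large $N$, we have $\langle f/g,h_j\rangle\ge1/2$ for $j=1,2$. The Cauchy–Schwarz inequality now gives
$$
\big\langle f/g,\,J_j(I+S_Q)^{-1}J_j^*(f/g)\big\rangle\ge\frac{\langle f/g,h_j\rangle^2}{\langle u,(I+S_Q)u\rangle}\ge c\ell^{-2s}.
$$
The functions $f$ are orthonormal and $g\ge1$. The sum of the left sides over $q$ is therefore at most $\Psi_j(Q)$, and $\Psi_j(Q)\ge c\ell^{1-2s}$.

This proves the formula for $\Psi$. The statements about estimators follow from Theorems 1 and 2. ∎
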